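\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,url}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\counterwithin{algorithm}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Cb}{\mathcal{C}^{1,\beta}}
\DeclareMathOperator{\rank}{rank}

\title{How many blocks replace the joint step in multiobjective\\
block descent? A threshold set by the H\"older exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A point that is stationary on every block of a partition of the variables need not be Pareto stationary, and existing monotone block methods for multiobjective optimization therefore fall back on a step in all the variables. We ask which fixed families of possibly overlapping blocks make this step unnecessary for generic problems with $n$ variables, $r$ objectives and $\beta$-H\"older gradients. We associate an index $c$ with each family. If $\beta c>n$, then, for almost every linear perturbation of any problem, the blockwise measures bound the Pareto stationarity measure linearly on compact sets, and block steps alone reach an $\epsilon$-Pareto stationary point in $O(\epsilon^{-(\beta+1)/\beta})$ iterations when the level set is bounded. If $\beta c<n$, blockwise stationarity fails to imply Pareto stationarity on an open set of problems. We deduce that the least number of blocks of size $b\geq2r^3$ that suffice generically is of order $(n/b)^{\min\{r,\lceil1/\beta\rceil\}}$, and that, when the blocks of a partition are large enough, exactly $\min\{r,\lfloor1/\beta\rfloor+1\}$ of them must be moved together. For Lipschitz gradients, a chain of blocks suffices if and only if consecutive blocks share at least $2r-1$ variables.
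\end{abstract}

\noindent\textbf{Keywords:} Multiobjective optimization; block coordinate descent; overlapping blocks; H\"older continuity; genericity; error bounds.

\noindent\textbf{MSC Classification:} 90C29, 90C26, 90C31, 90C60, 65K05.

\section{Introduction}\label{sec:intro}

We study the choice of the blocks in block coordinate descent for unconstrained problems with $n$ variables and $r\geq2$ possibly nonconvex objectives, whose gradients are H\"older continuous with exponent $\beta\in(0,1]$. The methods of interest are monotone: no step may increase any objective.

Methods that move all the variables along a common descent direction go back to Fliege and Svaiter \cite{FS00}. They find an $\epsilon$-Pareto stationary point in $O(\epsilon^{-2})$ iterations when $\beta=1$ \cite{FVV19}, and in $O(\epsilon^{-(\beta+1)/\beta})$ iterations in general \cite{CDM22}. With one objective, the same order is attained by moving one block of any partition at a time \cite{AASS26}.

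Santa Cruz Calder\'on, Matos Ascona, Amaral and Souza \cite{CAAS26} showed that partitions are inadequate when $r\geq2$. Each block may be stationary with its own convex combination of the gradients, at a point that is not Pareto stationary. We call such a point \emph{spurious}. The method of \cite{CAAS26} leaves these points by a joint step in all the variables. Amaral, Assun\c{c}\~ao, Krulikovski and Souza \cite{AAKS26} use the same remedy for composite problems, and report that it was needed in almost every run of their experiments. The stochastic block method of Tran and Vicente \cite{TV26} has no joint step, but it minimizes a fixed weighted sum and is not monotone.

Between a partition and the single block of all the variables lie the families of overlapping blocks. If a family must work for \emph{every} problem, the answer is given by Helly's theorem: every $r$ variables must lie in a common block, which takes at least $(n/b)^r$ blocks of size $b$ (Remark~\ref{rem:helly}). We ask what is needed for \emph{almost every} problem.

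An informal count suggests that much less may be enough. Take two objectives and two blocks that cover the variables and share $\tau$ of them. At a spurious point, the two blocks use different weights, so both partial derivatives vanish in each shared variable. This gives $n+\tau$ equations in $n+2$ unknowns, namely the point and the two weights, and three shared variables should leave no solution. The count assumes, however, that the Jacobians of the problem form a set of dimension at most $n$. With H\"older gradients this dimension can approach $n/\beta$. Thus, the exponent that determines the rate in \cite{CAAS26,AAKS26} may also determine which blocks can be used.

We show that it does. Call a family \emph{$\beta$-sufficient} if almost every linear perturbation of every problem with $\beta$-H\"older gradients is free of spurious points. Our results are as follows.
\begin{itemize}
\item We define an index $c$, which depends only on the family and on $r$. If $\beta c>n$, the family is $\beta$-sufficient and a linear error bound holds generically (Theorem~\ref{thm:above}). If $\beta c<n$, spurious points occur on an open set of problems (Theorem~\ref{thm:below}).
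\item The least number of blocks of size at most $b$ in a $\beta$-sufficient family is
\[
 \Theta\big((n/b)^{\min\{r,\lceil1/\beta\rceil\}}\big),\qquad 2r^3\leq b\leq n,
\]
with explicit constants depending on $r$ and $\beta$ (Theorem~\ref{thm:count}). The lower bound applies to every monotone method, whatever its directions and step lengths.
\item For a partition with large enough parts, the number of parts that must be moved together is $\min\{r,\lfloor1/\beta\rfloor+1\}$ (Theorem~\ref{thm:unions}). When $\beta=1$, pairs are enough for any number of objectives, and the exact overlap needed between blocks is $2r-1$ variables (Theorem~\ref{thm:overlap}).
\item If $\beta c>n$, a method without joint steps generically attains the order $O(\epsilon^{-(\beta+1)/\beta})$ of \cite{CAAS26,AAKS26}, with a constant that depends on the instance (Theorem~\ref{thm:complexity}).
\end{itemize}

Several ideas come from other areas. Goldman and Starr \cite{GS82} showed that overlap in the holdings of traders forces common prices, so that optimality for small groups implies Pareto optimality. Their conditions concern a given allocation, and involve neither genericity nor a H\"older exponent. Generic linear perturbations were applied to Pareto sets by Hamada and Ichiki \cite{HI19}, and the covering argument in Theorem~\ref{thm:above} is of the kind used in \cite{SYC91}. The construction for $\beta<1$ combines the prescription of derivatives on a fractal set, in the tradition of Whitney \cite{Whi35}, with the covering argument of blenders in dynamical systems \cite{BD96,BR17}.

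Section~\ref{sec:prelim} defines the index, and Section~\ref{sec:threshold} establishes the threshold. Section~\ref{sec:blocks} estimates the index and derives the sharp results on the blocks. Section~\ref{sec:method} gives the algorithm, and Section~\ref{sec:conclusions} states what remains open. Two routine proofs are deferred to Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

Here we fix the notation and reduce the question to one about matrices.

\subsection{Notation and problem formulation}

Let $n\geq r\geq2$, $\beta\in(0,1]$ and $[n]:=\{1,\dots,n\}$, and let $\Delta^{r-1}$ be the unit simplex of $\R^r$. We write $\|\cdot\|$ for the Euclidean norm of vectors and the Frobenius norm of matrices. For $A\in\R^{n\times r}$ and $J\subset[n]$, $A_J$ is the submatrix formed by the rows in $J$.

The problem is to minimize $F=(f_1,\dots,f_r):\R^n\to\R^r$ in the Pareto sense. The matrix $\nabla F(x)\in\R^{n\times r}$ has columns $\nabla f_i(x)$. We denote by $\Cb$ the space of $C^1$ maps for which
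\[
 [\nabla F]_\beta:=\sup_{x\neq y}\frac{\|\nabla F(x)-\nabla F(y)\|}{\|x-y\|^\beta}<\infty,
\]
with the seminorm $|F|_\beta:=\|\nabla F(0)\|+[\nabla F]_\beta$. Thus, $\|\nabla F(x)\|\leq|F|_\beta$ for $\|x\|\leq1$. Integration along a segment gives
\begin{equation}\label{eq:taylor}
 |f_i(x+d)-f_i(x)-\langle\nabla f_i(x),d\rangle|\leq[\nabla F]_\beta\|d\|^{1+\beta}.
\end{equation}
For $C\in\R^{n\times r}$, the linear perturbation $F_C(x):=F(x)+C^Tx$ satisfies $\nabla F_C=\nabla F+C$ and $|F_C-F|_\beta=\|C\|$.

A \emph{family of blocks} is a collection $\J=\{J_1,\dots,J_q\}$, $q\geq1$, of nonempty subsets of $[n]$, which may overlap. As in \cite{CAAS26}, $n_j:=|J_j|$ and $U_j\in\R^{n\times n_j}$ consists of the columns of the identity indexed by $J_j$.

We use the following properties of semialgebraic sets \cite[Chapters~2 and~9]{BCR98}. Such a set is a finite union of smooth submanifolds, and its dimension is the largest of their dimensions. Dimension is preserved by closure and by injective semialgebraic maps, and is not increased by semialgebraic maps. If a semialgebraic map has an image of dimension at most $d$ and fibers of dimension at most $d'$, its domain has dimension at most $d+d'$.

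\subsection{Stationarity measures}

For $A\in\R^{n\times r}$, let
\[
 g(A):=\min_{\gamma\in\Delta^{r-1}}\|A\gamma\|_\infty,\qquad
 g_j(A):=\min_{\gamma\in\Delta^{r-1}}\|A_{J_j}\gamma\|_\infty,\qquad
 g_\J(A):=\max_{1\leq j\leq q}g_j(A).
\]
The measures of \cite{CAAS26} are $G(x):=g(\nabla F(x))$ and $G_j(x):=g_j(\nabla F(x))$. We put $G_\J:=\max_jG_j$, so that $G_\J\leq G$. A point is Pareto stationary if $G(x)=0$, and $\epsilon$-Pareto stationary if $G(x)\leq\epsilon$.

\begin{definition}
A matrix $A$ is \emph{spurious} if $g_\J(A)=0<g(A)$, and a point $x$ is \emph{spurious} if $\nabla F(x)$ is. A spurious point $x$ is a \emph{trap} if, for every $j$ and every nonzero $s\in\R^{n_j}$, there is an $i$ with $f_i(x+U_js)>f_i(x)$.
\end{definition}

At a spurious point, no block contains a direction along which all the directional derivatives are negative. From a trap, no monotone method restricted to the blocks of $\J$ can move at all.

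\begin{definition}
The family $\J$ is \emph{$\beta$-sufficient} if, for every $F\in\Cb$, the map $F_C$ has no spurious point for Lebesgue almost every $C\in\R^{n\times r}$.
\end{definition}

\subsection{The index of a family}

\begin{definition}
The \emph{index} of $\J$ is $c=c(\J):=nr-\dim Y$, where
\[
 Y:=\{A\in\R^{n\times r}:\ \rank A=r,\ \ \rank A_{J_j}<r\ \text{ for } j=1,\dots,q\}.
\]
If $Y=\emptyset$, we set $c:=\infty$.
\end{definition}

The set $Y$ is semialgebraic; it is the real, full-rank part of a determinantal hypergraph variety in the sense of \cite{CGMM23}. It is invariant under right multiplication by invertible matrices. Although its definition ignores the signs of the weights, it controls the spurious matrices in both directions.

\begin{lemma}\label{lem:matrix}
Every family $\J$ has the following properties.
\begin{enumerate}
\item[(a)] If $\mathcal K\subset\R^{n\times r}$ is compact and disjoint from the closure $\overline Y$, there is $\kappa\geq1$ such that $g\leq\kappa\,g_\J$ on $\mathcal K$.
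\item[(b)] If $c<\infty$, there are a matrix $\bar A$, a subspace $N\subset\R^{n\times r}$ of dimension $c$, a number $a>0$ and a $1$-Lipschitz $C^1$ map $h:\{E\in N^\perp:\|E\|\leq a\}\to N$, with $h(0)=0$ and $Dh(0)=0$, such that $\bar A+X$ is spurious whenever
\begin{equation}\label{eq:graph}
 \|QX\|\leq a\qquad\text{and}\qquad PX=h(QX).
\end{equation}
Here, $P$ and $Q$ are the orthogonal projections onto $N$ and $N^\perp$.
\end{enumerate}
\end{lemma}

\begin{proof}\leavevmode
\begin{enumerate}
\item[(a)] Otherwise, there are $A^k\in\mathcal K$ with $g(A^k)>k\,g_\J(A^k)$. Write $A^k=W^kT^k$, where $W^k\in\R^{n\times r}$ has orthonormal columns and $T^k\in\R^{r\times r}$. Let $\gamma^{k,j}$ attain $g_j(A^k)$. Since
\[
 \|T^k\gamma^{k,j}\|=\|A^k\gamma^{k,j}\|\geq g(A^k)>0,
\]
the unit vector $u^{k,j}:=T^k\gamma^{k,j}/\|T^k\gamma^{k,j}\|$ is defined and satisfies $\|W^k_{J_j}u^{k,j}\|_\infty<1/k$. Along a subsequence, $W^k\to W$, $T^k\to T$ and $u^{k,j}\to u^j$ for all $j$. Then $W$ has rank $r$ and $W_{J_j}u^j=0$, so $W\in Y$. For small $t\neq0$, the matrix $T+tI$ is invertible, and hence $W(T+tI)\in Y$. Therefore, $WT\in\mathcal K\cap\overline Y$, a contradiction.

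\item[(b)] Split $Y$ into finitely many semialgebraic sets on which all the ranks of the $A_{J_j}$ are constant. One of them contains a smooth submanifold $M_0$ of codimension $c$ in $\R^{n\times r}$. Fix $A^0\in M_0$. Since the ranks are constant, there are nonzero vectors $u^j(A)\in\ker A_{J_j}$ that depend continuously on $A\in M_0$ near $A^0$. Choose $y\in\R^r$ orthogonal to none of the $u^j(A^0)$, and rescale so that $\langle y,u^j(A)\rangle=1$ near $A^0$.

In the hyperplane $\{u:\langle y,u\rangle=1\}$, take an $(r-1)$-simplex whose relative interior contains all the $u^j(A^0)$. Its vertices are the columns of an invertible matrix $T$. After shrinking $M_0$, we have $T^{-1}u^j(A)\in\Delta^{r-1}$ for all $j$ and all $A\in M_0$. Hence, $g_\J(AT)=0$, while $g(AT)>0$ because $AT$ has rank $r$. Thus, $M:=M_0T$ is a submanifold of codimension $c$ made of spurious matrices. Let $\bar A:=A^0T$, let $N$ be the normal space of $M$ at $\bar A$, and write $M-\bar A$ locally as the graph of a map $h$ over the tangent space.\qedhere
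\end{enumerate}
\end{proof}

\begin{remark}\label{rem:helly}
We have $c=\infty$ if and only if every set of $r$ variables lies in some block. Indeed, a matrix of rank $r$ has $r$ independent rows. Conversely, if an $r$-set lies in no block, the matrix that is the identity on these rows and zero elsewhere belongs to $Y$. By Lemma~\ref{lem:matrix}, this is also the condition for no problem to have a spurious point, and it requires at least $\binom nr/\binom br\geq(n/b)^r$ blocks of size $b$, where $r\leq b\leq n$. Its sufficiency is Helly's theorem in $\Delta^{r-1}$. We record it only as a baseline; our subject is the case $c<\infty$.
\end{remark}

\section{The threshold}\label{sec:threshold}

We now show that sufficiency is decided by comparing $\beta c$ with $n$.

\subsection{A generic error bound}

\begin{theorem}\label{thm:above}
Suppose that $\beta c>n$, and let $F\in\Cb$. There is a null set $\Sigma\subset\R^{n\times r}$ such that, for every $C\notin\Sigma$ and every compact set $\mathcal L\subset\R^n$, the measures of $F_C$ satisfy
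\begin{equation}\label{eq:eb}
 G(x)\leq\kappa\,G_\J(x),\qquad\forall\,x\in\mathcal L,
\end{equation}
for some $\kappa\geq1$. In particular, $\J$ is $\beta$-sufficient.
\end{theorem}

\begin{proof}
Let $\Sigma:=\{A-\nabla F(x):A\in\overline Y,\ x\in\R^n\}$. For $C\notin\Sigma$, the compact set $\nabla F_C(\mathcal L)$ is disjoint from $\overline Y$, and Lemma~\ref{lem:matrix}(a) gives \eqref{eq:eb}.

It remains to show that $\Sigma$ is null, and we may assume that $c<\infty$. Since $\dim\overline Y=nr-c$, the set $\overline Y$ is covered by countably many Lipschitz images $Z$ of $[0,1]^{nr-c}$. For $\delta\in(0,1)$, each $Z$ is covered by $O(\delta^{-(nr-c)})$ balls of radius $\delta$. A unit cube $B\subset\R^n$ is covered by $O(\delta^{-n/\beta})$ cubes of side $\delta^{1/\beta}$, and $\nabla F$ maps each of them into a ball of radius $O(\delta)$. Hence, $Z-\nabla F(B)$ has measure
\[
 O\big(\delta^{-(nr-c)}\,\delta^{-n/\beta}\,\delta^{nr}\big)=O\big(\delta^{c-n/\beta}\big),
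\]
which tends to zero with $\delta$. Countably many such sets cover $\Sigma$.
\end{proof}

Inequality \eqref{eq:eb} says more than the absence of spurious points, since it also holds near the Pareto stationary set, where both sides vanish. This is what preserves the complexity exponent in Section~\ref{sec:method}. Since $\overline Y$ is closed, \eqref{eq:eb} persists, with a possibly larger $\kappa$, under any further perturbation whose gradient is small enough on $\mathcal L$.

\subsection{Persistent spurious points}

Below the threshold, spurious points survive all small perturbations, linear or not.

\begin{theorem}\label{thm:below}
Suppose that either $\beta c<n$, or $\beta=1$ and $c=n$. Then there are $F^0\in\Cb$ and $\eta>0$ such that every $F\in\Cb$ with $|F-F^0|_\beta\leq\eta$ has coercive objectives and a spurious point. In particular, $\J$ is not $\beta$-sufficient. Moreover, $F^0$ and $\eta$ can be chosen with the following properties.
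\begin{enumerate}
\item[(a)] If $\beta=1$, every such $F$ has strongly convex objectives and a trap.
\item[(b)] If $\beta<1$ and $\beta c<n-\max_jn_j$, every such $F$ has a trap.
\end{enumerate}
\end{theorem}

In both parts of the proof, we use the notation of Lemma~\ref{lem:matrix}(b) and write $F=F^0+R$, with $|R|_\beta\leq\eta$.

\begin{proof}[Proof for $\beta=1$]
For a tuple $H=(H_1,\dots,H_r)$ of symmetric $n\times n$ matrices, define $T_H:N\to\R^n$ by $T_H\Xi:=\sum_iH_i\xi_i$, where the $\xi_i$ are the columns of $\Xi$. Among the positive definite tuples, choose one for which $T_H$ has maximal rank. We claim that $T_H$ is injective, by the usual maximal rank argument \cite{Fla62}. If it is not, its rank is less than $c\leq n$, so there are $\Xi\neq0$ in its kernel and $v$ outside its range. Any nonzero vector is mapped to $v$ by some symmetric matrix, so $T_{H'}\Xi=v$ for some symmetric tuple $H'$. For small $t>0$, the tuple $H+tH'$ is positive definite, and the range of $T_{H+tH'}$ contains $v$ and a small perturbation of a basis of the range of $T_H$. This contradicts maximality.

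Let $\mathcal Hx:=[H_1x\ \cdots\ H_rx]$. The map $P\mathcal H:\R^n\to N$ is the adjoint of $T_H$, so it has a linear right inverse $S$. Let $F^0$ be a quadratic map with $\nabla F^0(x)=\bar A+\mathcal Hx$. Since $h(0)=0$ and $Dh(0)=0$, there is $t>0$ such that all $z\in N$ with $\|z\|\leq t$ satisfy
\[
 \|Sz\|\leq1,\qquad\|Q\mathcal HSz\|\leq a/2,\qquad\|h(Q\mathcal HSz)\|\leq t/2.
\]
Take $\eta\leq\min\{a/2,t/4\}$ positive and smaller than every eigenvalue of every $H_i$. For $\|z\|\leq t$, put
\[
 X(z):=\nabla F(Sz)-\bar A=\mathcal HSz+\nabla R(Sz),\qquad
 \Gamma(z):=h(QX(z))-P\nabla R(Sz).
\]
Then $\|QX(z)\|\leq a$ and $\|\Gamma(z)\|\leq t/2+2\eta\leq t$. By Brouwer's theorem, $\Gamma$ has a fixed point $z$. Since $PX(z)=z+P\nabla R(Sz)$, the matrix $X(z)$ satisfies \eqref{eq:graph}, and $x:=Sz$ is spurious.

By the choice of $\eta$, each $f_i$ is strongly convex. If $\gamma$ attains $G_j(x)=0$, then $s=0$ is the unique minimizer of $\sum_i\gamma_if_i(x+U_js)$. Hence, every $s\neq0$ increases some objective, and $x$ is a trap.
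\end{proof}

For $\beta<1$, the number $c$ of equations in \eqref{eq:graph} may exceed the number $n$ of unknowns. We solve them one digit at a time on a Cantor set.

\begin{proof}[Proof for $\beta<1$]
Under the hypothesis of item~(b), let $b:=\max_jn_j$ and $\Pi_j:=I-U_jU_j^T$. Otherwise, let $b:=0$ and $\Pi_j:=I$. In both cases, $\beta c<n-b$.

\medskip\noindent\emph{The Cantor set.}
Let $\rho\in(0,1/4]$ and $\lambda:=\rho^\beta$. Let $D$ be a maximal $(\lambda/2)$-separated subset of the closed unit ball of $N$. Every point of this ball is within $\lambda/2$ of $D$, and a comparison of volumes gives
\[
 |D|\leq(1+4/\lambda)^c\leq5^c\rho^{-\beta c}.
\]
We choose successively points $p_d\in\R^n$, $d\in D$, such that
\[
 \|p_d\|\leq\tfrac12,\qquad\|\Pi_j(p_d-p_{d'})\|\geq5\rho\quad\text{for all $j$ and all }d\neq d'.
\]
Each chosen point excludes a volume $O(\rho^{n-b})$ from the ball of radius $1/2$, with a constant depending only on $n$ and $q$. Since $\beta c<n-b$, the choice is possible for small $\rho$, which we now fix.

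For a word $w=(d_1,\dots,d_k)\in D^k$, let $x_w:=\sum_{l=1}^k\rho^{l-1}p_{d_l}$, with $x_w=0$ for the empty word. An infinite word $\omega$ defines $x_\omega$ in the same way. If a finite or infinite word $w'$ extends $w\in D^k$, then
\begin{equation}\label{eq:near}
 \|x_{w'}-x_w\|\leq\frac{\rho^k}{2(1-\rho)}\leq\tfrac23\rho^k.
\end{equation}
Moreover,
\begin{equation}\label{eq:far}
 \|\Pi_j(x_w-x_{w'})\|\geq5\rho^k\qquad\text{for all $j$ and all distinct }w,w'\in D^k.
\end{equation}
Indeed, this is immediate if the words first differ at position $k$. If they first differ at position $l<k$, then \eqref{eq:near} bounds the left-hand side below by $(5-\frac43)\rho^l\geq5\rho^k$.

\medskip\noindent\emph{The objectives.}
Fix a smooth function $\chi:\R^n\to[0,1]$ that equals $1$ for $\|x\|\leq1$ and $0$ for $\|x\|\geq2$. For $w\in D^k$, let $\chi_w(x):=\chi((x-x_w)/\rho^k)$. By \eqref{eq:far}, the functions $\chi_w$, $w\in D^k$, have disjoint supports. Recalling that the last letter $d_k$ of $w\in D^k$ is an $n\times r$ matrix, define
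\begin{align}
 \Phi(x)&:=\sum_{k\geq1}\lambda^{k-1}\sum_{w\in D^k}\chi_w(x)\,d_k^T(x-x_w),\label{eq:Phi}\\
 \pi(x)&:=\max\{\|x\|-1,0\}^{1+\beta}+\sum_{k\geq0}\rho^{k(1+\beta)}\Big(1-\sum_{w\in D^k}\chi_w(x)\Big).\label{eq:pi}
\end{align}
All the terms of $\pi$ are nonnegative. By Lemma~\ref{lem:series}, $\Phi$ is bounded, $\Phi$ and $\pi$ have $\beta$-H\"older gradients, and both series can be differentiated term by term.

Let $\omega=(d_1,d_2,\dots)$ have prefixes $w_k\in D^k$. By \eqref{eq:near} and \eqref{eq:far}, for each $k$ there is a neighborhood of $x_\omega$ on which $\chi_{w_k}=1$ and all the other $\chi_w$, $w\in D^k$, vanish. Also, $\|x_\omega\|\leq2/3$. Therefore,
\begin{equation}\label{eq:jet}
 \nabla\Phi(x_\omega)=\sum_{k\geq1}\lambda^{k-1}d_k\in N,\qquad\pi(x_\omega)=0,\qquad\nabla\pi(x_\omega)=0.
\end{equation}
Set
\[
 F^0(x):=\bar A^Tx+\Phi(x)+\Lambda\pi(x)\,(1,\dots,1)^T,\qquad
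 \Lambda:=(3/\rho)^{1+\beta}\big([\nabla\Phi]_\beta+1\big),
\]
and $\eta:=\min\{a,\lambda/4\}$. Since $\Lambda>1>\eta$, inequality \eqref{eq:taylor}, applied to $R$, shows that the components of $F=F^0+R$ are coercive.

\medskip\noindent\emph{The spurious point.}
On the unit ball of $\R^n$, define the $N$-valued map
\[
 \psi(x):=P\nabla R(x)-h(Q\nabla R(x)).
\]
It satisfies $\|\psi(0)\|\leq2\eta$ and $\|\psi(x)-\psi(y)\|\leq2\eta\|x-y\|^\beta$. We choose the letters of $\omega$ so that
\[
 v_k:=\sum_{l=1}^k\lambda^{l-1}d_l+\psi(x_{w_k})\qquad\text{satisfies}\qquad\|v_k\|\leq\lambda^k.
\]
This holds for $k=0$. Given $v_k$, choose $d_{k+1}\in D$ within $\lambda/2$ of $-v_k/\lambda^k$. By \eqref{eq:near},
\[
 \|v_{k+1}\|\leq\|v_k+\lambda^kd_{k+1}\|+\|\psi(x_{w_{k+1}})-\psi(x_{w_k})\|
 \leq\tfrac12\lambda^{k+1}+2\eta\lambda^k\leq\lambda^{k+1}.
\]
Letting $k\to\infty$, we obtain $\nabla\Phi(x_\omega)+\psi(x_\omega)=0$. By \eqref{eq:jet}, the matrix $X:=\nabla F(x_\omega)-\bar A$ satisfies $QX=Q\nabla R(x_\omega)$ and
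\[
 PX=\nabla\Phi(x_\omega)+P\nabla R(x_\omega)=h(QX).
\]
Thus, \eqref{eq:graph} holds and $x_\omega$ is spurious.

\medskip\noindent\emph{The trap.}
Assume the hypothesis of item~(b), and let $y:=x_\omega+U_js$ with $t:=\|s\|>0$. We claim that
\begin{equation}\label{eq:penalty}
 \pi(y)\geq(\rho t/3)^{1+\beta}.
\end{equation}
If $t\geq3$, this follows from $\|y\|-1\geq t-2\geq t/3$. If $t<3$, choose $k\geq1$ with $3\rho^k\leq t<3\rho^{k-1}$. Then $\|y-x_{w_k}\|\geq2\rho^k$ by \eqref{eq:near}. For any other $w\in D^k$, the equality $\Pi_jy=\Pi_jx_\omega$, together with \eqref{eq:near} and \eqref{eq:far}, gives $\|y-x_w\|\geq4\rho^k$. Hence, all the cutoffs of level $k$ vanish at $y$, and $\pi(y)\geq\rho^{k(1+\beta)}$, which proves \eqref{eq:penalty}.

Let $\gamma$ attain $G_j(x_\omega)=0$. Applying \eqref{eq:taylor} to $\bar A^Tx+\Phi(x)+R(x)$, and using \eqref{eq:jet} and \eqref{eq:penalty}, we get
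\[
 \sum_{i=1}^r\gamma_i\big(f_i(y)-f_i(x_\omega)\big)\geq\Lambda\pi(y)-\big([\nabla\Phi]_\beta+\eta\big)t^{1+\beta}\geq(1-\eta)\,t^{1+\beta}>0.
\]
Therefore, $x_\omega$ is a trap.
\end{proof}

\begin{remark}\label{rem:critical}
Proposition~3.1 of \cite{CAAS26} gives, for a partition, one problem with an open set of bad initial points. Theorem~\ref{thm:below} gives, for any family below the threshold, an open set of problems, each with a bad initial point.

For $\beta=1$, the two theorems show that $\J$ is $1$-sufficient if and only if $c>n$. For $\beta<1$, they leave undecided the single exponent $\beta=n/c$. The same endpoint is delicate for H\"older surjections between cubes, even without the requirement that the map be a gradient \cite{Shc10,BP26}. It does not affect Theorems~\ref{thm:unions} and~\ref{thm:count}, which hold for every $\beta$.
\end{remark}

\section{The choice of the blocks}\label{sec:blocks}

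This section turns the threshold into explicit conditions on the blocks.

\subsection{Bounds on the index}

\begin{lemma}\label{lem:upper}
Let $0\leq m\leq r-1$, and let $X_0,\dots,X_m\subset[n]$ be disjoint nonempty sets such that no block meets all of them. If $u$ variables lie outside their union, then
\[
 c\leq m(n-r)+\max\{0,\,u-(r-m-1)\}.
\]
\end{lemma}

\begin{proof}
Choose $l_i\in X_i$ for $i=0,\dots,m$. Complete these to a set $I=\{l_0,\dots,l_{r-1}\}$ of $r$ variables, using as many variables outside $\bigcup_iX_i$ as possible. Exactly $u':=\max\{0,u-(r-m-1)\}$ variables then lie outside both $I$ and $\bigcup_iX_i$.

Number the columns from $0$ to $r-1$. Consider the matrices $B\in\R^{n\times r}$ in which row $l_i$ is the $i$-th canonical vector for $0\leq i<r$, and column $i$ vanishes outside $X_i$ for $0\leq i\leq m$. The rows in $I$ satisfy the second requirement automatically. In each remaining row, it fixes $m$ entries if the row lies in $\bigcup_iX_i$, and $m+1$ entries otherwise. These matrices therefore form an affine space of dimension $(n-r)(r-m)-u'$.

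Each $B$ has rank $r$. Each block misses some $X_i$, so $B_{J_j}$ has a zero column. Hence, $BT\in Y$ for every invertible $T$. The map $(B,T)\mapsto BT$ is injective, because the rows of $BT$ in $I$ determine $T$. Consequently,
\[
 \dim Y\geq r^2+(n-r)(r-m)-u'=nr-m(n-r)-u'.\qedhere
\]
\end{proof}

A \emph{simple cover} is a list $I_1,\dots,I_p$, $p\geq2$, of nonempty subsets of $[n]$ such that each variable belongs to one or two of them. Its \emph{connectivity} $\tau$ is the least number of variables shared by the two sides, over all divisions of the list into two nonempty groups. Equivalently, $\tau$ is the edge connectivity of the multigraph with one vertex for each set and one edge for each shared variable. A partition has $\tau=0$.

\begin{lemma}\label{lem:lower}
Let $I_1,\dots,I_p$ be a simple cover with connectivity $\tau$, let $1\leq m<r$, and let $\J_m$ be the family of unions of at most $m$ of its sets. Then
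\[
 c(\J_m)\geq mn+\min_{2\leq s\leq p}\ s\Big(\frac\tau2-m(r-m)\Big).
\]
\end{lemma}

\begin{proof}
Let $A\in Y$ and $K_i:=\ker A_{I_i}\subset\R^r$. Any $m$ or fewer of these kernels have a nonzero intersection, whereas the intersection of all of them is zero. It follows that $\dim K_i\geq m$ for every $i$. Indeed, any nonzero subspace loses dimension when intersected with a suitable $K_l$. If $\dim K_i\leq m-1$, then at most $m-1$ further kernels would reduce $K_i$ to zero.

Choose subspaces $E_i\subset K_i$ of dimension $m$. They are not all equal, so equality among them partitions $\{1,\dots,p\}$ into $s\geq2$ classes. Fix this partition, and let $e$ be the number of variables that belong to sets of two different classes. Each class shares at least $\tau$ variables with the others, and each such variable is counted twice. Thus, $e\geq s\tau/2$.

The tuples $(E_i)$ that induce the given partition form a semialgebraic set of dimension at most $sm(r-m)$, since the Grassmannian of $m$-planes in $\R^r$ has dimension $m(r-m)$. For a fixed tuple, every row of $A$ is orthogonal to a prescribed subspace of dimension $m$. Moreover, $e$ of the rows are orthogonal to the sum of two distinct such subspaces, which has dimension at least $m+1$. Hence, $A$ lies in a linear space of dimension at most $nr-mn-e$. The matrices associated with the partition therefore lie in a set of dimension at most
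\[
 nr-mn-s\tau/2+sm(r-m).
\]
There are finitely many partitions, and the bound follows.
\end{proof}

\subsection{Unions and overlaps}

We first keep the partition of \cite{CAAS26} and ask how many of its parts the joint step has to move.

\begin{theorem}\label{thm:unions}
Consider a partition of $[n]$ into $p$ parts and, for $1\leq m<p$, the family $\J_m$ of unions of at most $m$ parts. Let
\[
 m_*:=\min\{r,\ \lfloor1/\beta\rfloor+1\}.
\]
\begin{enumerate}
\item[(a)] If $m<m_*$, then $\beta c(\J_m)<n$, and $\J_m$ is not $\beta$-sufficient.
\item[(b)] If $m\geq m_*$, then $\beta c(\J_m)>n$, and $\J_m$ is $\beta$-sufficient, provided that $m_*=r$ or
\begin{equation}\label{eq:size}
 \frac np>\frac{\beta m_*(r-m_*)}{\beta m_*-1}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}\leavevmode
\begin{enumerate}
\item[(a)] Here $m\leq r-1$ and $\beta m\leq1$. Let $X_1,\dots,X_m$ be $m$ of the parts, and let $X_0$ be the union of the others. Lemma~\ref{lem:upper}, with $u=0$, gives $\beta c\leq\beta m(n-r)<n$, and Theorem~\ref{thm:below} applies.
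\item[(b)] Adding blocks does not decrease the index, so we may take $m=m_*$. If $m_*=r$, then $c=\infty$ by Remark~\ref{rem:helly}. Otherwise, $\beta m_*>1$, and Lemma~\ref{lem:lower}, with $\tau=0$, gives $c\geq m_*n-pm_*(r-m_*)$. By \eqref{eq:size}, $\beta c>n$, and Theorem~\ref{thm:above} applies.\qedhere
\end{enumerate}
\end{proof}

For Lipschitz gradients, pairs of parts are thus enough as soon as the average part has more than $2(r-2)$ variables. The next result shows that much smaller enlargements of the parts already work.

\begin{theorem}\label{thm:overlap}
Suppose that $\J$ is a simple cover with connectivity $\tau$, and that each block has a variable that belongs to no other block. Let
\[
 \tau_*:=2(r-1)+\frac{1-\beta}{\beta}\,n.
\]
Then $\J$ is $\beta$-sufficient if $\tau>\tau_*$, and is not if $\tau<\tau_*$. For $\beta=1$, it is sufficient if and only if $\tau\geq2r-1$.
\end{theorem}

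\begin{proof}
Divide the blocks into two groups that share exactly $\tau$ variables. Let $X_0$ and $X_1$ be the sets of variables covered only by the first group and only by the second. They are nonempty by hypothesis, and no block meets both. By Lemma~\ref{lem:upper}, with $m=1$ and $u=\tau$,
\[
 c\leq\max\{n-r,\ n+\tau-2(r-1)\}.
\]
Thus, $c<n$ if $\tau<2(r-1)$. If $\tau\geq2(r-1)$, the minimum in Lemma~\ref{lem:lower}, with $m=1$, is attained at $s=2$, and the two bounds give
\[
 c=n+\tau-2(r-1).
\]
In this case, $\beta c-n=\beta(\tau-\tau_*)$. All the assertions now follow from Theorems~\ref{thm:above} and~\ref{thm:below}.
\end{proof}

\begin{remark}
Let $\beta=1$, and order the parts of a partition in which every part has at least $2r$ variables. Adding to each part but the last $2r-1$ variables of the next one gives a sufficient family with the same number of blocks, whereas adding $2r-2$ does not. The number $2r-1=2\dim\Delta^{r-1}+1$ is the one in Whitney's generic embedding theorem, for the same reason: the shared variables must separate any two distinct weight vectors. For $\beta<1$, no overlap independent of $n$ is enough.
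\end{remark}

With two objectives, the index of an arbitrary family has a closed form. Let $\mathcal G$ be the graph on $[n]$ in which two variables are adjacent when some block contains both. For $T\subset[n]$, let $k(T)$ be the number of connected components of $\mathcal G-T$.

\begin{proposition}\label{prop:tough}
If $r=2$, then $c=n+\min\{|T|-k(T):\ k(T)\geq2\}$, with $\min\emptyset=\infty$. In particular, $\J$ is $1$-sufficient if and only if $|T|>k(T)$ whenever $k(T)\geq2$.
\end{proposition}

\begin{proof}
A matrix belongs to $Y$ exactly when it has rank $2$ and any two adjacent rows are linearly dependent. If $T$ is its set of zero rows, this means that the rows of each component of $\mathcal G-T$ span a line, and that these lines are not all equal. Such matrices exist only if $k(T)\geq2$. They are then parametrized by $k(T)$ lines in $\R^2$ and $n-|T|$ nonzero vectors on those lines. Hence, $\dim Y$ is the maximum of $n-|T|+k(T)$ over these $T$. The last assertion follows from Remark~\ref{rem:critical}.
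\end{proof}

The condition says that the toughness of $\mathcal G$, in the sense of Chv\'atal \cite{Chv73}, exceeds one. By comparison, a guarantee for every problem requires $\mathcal G$ to be complete.

\subsection{The number of blocks}

We now optimize over all families with a prescribed block size.

\begin{theorem}\label{thm:count}
Let $b$ be an integer with $2r^3\leq b\leq n$, and let
\[
 \nu:=\min\{r,\ \lceil1/\beta\rceil\},\qquad\theta:=1-\beta(\nu-1)\in(0,1].
\]
Consider the families whose blocks have at most $b$ variables.
\begin{enumerate}
\item[(a)] Some such family has at most $(8\nu n/b)^\nu$ blocks and satisfies $\beta c>n$. It is therefore $\beta$-sufficient.
\item[(b)] No such family with at most $(\theta n/(2b))^\nu$ blocks is $\beta$-sufficient. For each of them, there is a nonempty open subset of $\Cb$ in which every problem has coercive objectives and a trap.
\end{enumerate}
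\end{theorem}

\begin{proof}\leavevmode
\begin{enumerate}
\item[(a)] Let $\ell:=\lfloor b/(2\nu)\rfloor$ and $\tau:=2\nu(r-\nu)+1$. Then $\tau\leq r^2/2+1\leq r^2\leq\ell$ and $\ell\geq b/(4\nu)$. With $p:=\lceil(n-\tau)/\ell\rceil$, define
\[
 I_i:=\{(i-1)\ell+1,\dots,i\ell+\tau\}\cap[n],\qquad i=1,\dots,p.
\]
These sets cover $[n]$ and have at most $2\ell$ elements each. Consecutive ones share exactly $\tau$ variables, and the others are disjoint. Let $\J$ consist of the unions of at most $\nu$ of them. Its blocks have at most $2\nu\ell\leq b$ variables, and their number is at most $p^\nu\leq(2n/\ell)^\nu\leq(8\nu n/b)^\nu$.

If $\nu=r$ or $p=1$, then $c=\infty$ by Remark~\ref{rem:helly}. Otherwise, the $I_i$ form a simple cover with connectivity $\tau$, and Lemma~\ref{lem:lower} gives $c\geq\nu n+1$. Since $\beta\nu\geq1$ in this case, $\beta c>n$.

\item[(b)] Let $m:=\nu-1$. From $1\leq q\leq(\theta n/(2b))^\nu$, we obtain
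\[
 b\leq\theta n/2\qquad\text{and}\qquad q\leq(\theta/2)(n/b)^\nu.
\]
A uniformly random $m$-subset of $[n]$ lies in a given block with probability at most $(b/n)^m$. Hence, some $m$-set $T$ lies in at most $q(b/n)^m$ blocks. The union $V$ of these blocks satisfies
\[
 |V|\leq qb\,(b/n)^m\leq\theta n/2.
\]
Let $X_1,\dots,X_m$ be the singletons of $T$, and let $X_0:=[n]\setminus(T\cup V)$. The set $X_0$ is nonempty, because $T\cup V$ equals $T$ or $V$, and both have fewer than $n$ elements. A block that meets $X_1,\dots,X_m$ is contained in $V$, and so it misses $X_0$. By Lemma~\ref{lem:upper},
\[
 c\leq m(n-r)+\theta n/2.
\]
If $\beta=1$, then $m=0$ and $c<n$, and Theorem~\ref{thm:below}(a) applies. If $\beta<1$, then
\[
 \beta c<\beta mn+\theta n/2=n-\theta n/2\leq n-b,
\]
and Theorem~\ref{thm:below}(b) applies.\qedhere
\end{enumerate}
\end{proof}

The number of blocks is thus linear in $n/b$ for $\beta=1$ and quadratic for $1/2\leq\beta<1$. The exponent increases by one each time $\beta$ falls below the reciprocal of an integer, until it reaches $r$. For $\beta<1/(r-1)$, generic problems require the same order $(n/b)^r$ as the worst case of Remark~\ref{rem:helly}.

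\section{The method}\label{sec:method}

We finish by showing that, above the threshold, the joint step can be removed without changing the order of complexity.

\subsection{The algorithm}

When all the blockwise measures are below the tolerance and $G$ is not, the method of \cite{CAAS26} moves all the variables. Algorithm~\ref{alg} instead tightens the tolerance used for the blocks. Its step is that of \cite{FS00}, restricted to one block, and it needs neither the H\"older constants nor $\kappa$.

\begin{algorithm}[H]
\caption{Multiobjective block descent without joint steps}\label{alg}
The data are $x^0\in\R^n$, $\epsilon\in(0,1)$ and a family $\J$. Set $\delta\leftarrow\epsilon$ and $k\leftarrow0$.

\textbf{Step 1.} If $G_j(x^k)>\delta$ for some $j$, choose any such $j$ and go to Step~3.

\textbf{Step 2.} If $G(x^k)\leq\epsilon$, return $x^k$. Otherwise, set $\delta\leftarrow\delta/2$ and go to Step~1.

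\textbf{Step 3.} Let $v$ be the vector of least Euclidean norm in $\operatorname{conv}\{U_j^T\nabla f_i(x^k):1\leq i\leq r\}$. Find the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that
\[
 f_i(x^k-tU_jv)\leq f_i(x^k)-\tfrac t2\|v\|^2,\qquad i=1,\dots,r.
\]
Set $x^{k+1}:=x^k-tU_jv$ and $k\leftarrow k+1$, and go to Step~1.
\end{algorithm}

\subsection{Complexity bound}

\begin{theorem}\label{thm:complexity}
Suppose that $\beta c>n$. Let $F=\tilde F_C$, where $\tilde F\in\Cb$ and $C$ lies outside the null set given by Theorem~\ref{thm:above} for $\tilde F$. Suppose that $\mathcal L:=\{x:f_i(x)\leq f_i(x^0),\ i=1,\dots,r\}$ is bounded, let $\kappa$ be as in \eqref{eq:eb}, and let $L\geq[\nabla F]_\beta$ be positive. Then, for every $\epsilon\in(0,1)$, Algorithm~\ref{alg} returns an $\epsilon$-Pareto stationary point after at most
\[
 \max\{2,\,4(2L)^{1/\beta}\}\,\Big(f_1(x^0)-\min_{\mathcal L}f_1\Big)\Big(\frac{2\kappa}{\epsilon}\Big)^{(\beta+1)/\beta}
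\]
steps. Each step changes one block of $\J$ and decreases every objective, and Step~2 is executed at most $2+\log_2\kappa$ times.
\end{theorem}

Given \eqref{eq:eb}, the proof is the usual descent argument, and it appears in Appendix~\ref{app}.

\begin{remark}
The order in $\epsilon$ is that of \cite{CAAS26,AAKS26}, and it is obtained with blocks fixed before the problem is known. The price is the bounded level set, the exceptional null set and the constant $\kappa$, which depends on the instance and which we do not estimate. For a given problem $\tilde F$, one may draw the entries of $C$ independently and uniformly from $[-\epsilon,\epsilon]$. If the perturbed level set is bounded, the algorithm stops almost surely, at a point that is $2\epsilon$-Pareto stationary for $\tilde F$. In that use, monotonicity refers to $\tilde F_C$, and $\kappa$ may depend on $\epsilon$ through $C$.
\end{remark}

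\section{Conclusions}\label{sec:conclusions}

For generic multiobjective problems, a fixed family of overlapping blocks can replace the step in all the variables, and the H\"older exponent determines how large the family must be. With Lipschitz gradients, a chain with overlaps of $2r-1$ variables is enough, and this overlap is the smallest possible. With $\beta$-H\"older gradients, the least number of blocks of size $b$ has order $(n/b)^{\min\{r,\lceil1/\beta\rceil\}}$. Below this order, every monotone method restricted to the blocks fails, from a suitable initial point, on an open set of problems.

Three questions are left open. The first is the critical case $\beta c=n$ with $\beta<1$. The second is whether convexity lowers the threshold for $\beta<1$, since our construction in that range does not produce convex objectives. The third is whether smaller families suffice if success is required only from almost every initial point.

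\appendix
\section{Proofs based on standard estimates}\label{app}

\begin{lemma}\label{lem:series}
Let $0<\beta<1$. The series in \eqref{eq:Phi} and \eqref{eq:pi}, and the series of their first derivatives, converge uniformly on $\R^n$ to bounded functions. The gradients of $\Phi$ and $\pi$ are $\beta$-H\"older continuous on $\R^n$.
\end{lemma}

\begin{proof}
Let $\phi_k$ be the $k$-th term of either series. The cutoffs of level $k$ have disjoint supports, each contained in a ball of radius $2\rho^k$, and $\lambda=\rho^\beta$. Hence, there is a constant $K$, independent of $k$, such that
\[
 \sup\|\phi_k\|\leq K\rho^{k(1+\beta)},\qquad
 \sup\|\nabla\phi_k\|\leq K\rho^{k\beta},\qquad
 \sup\|\nabla^2\phi_k\|\leq K\rho^{k(\beta-1)}.
\]
The first two bounds give the first assertion. For $t:=\|x-y\|>0$,
\begin{align*}
 \sum_k\|\nabla\phi_k(x)-\nabla\phi_k(y)\|
 &\leq Kt\sum_{k:\,\rho^k>t}\rho^{k(\beta-1)}+2K\sum_{k:\,\rho^k\leq t}\rho^{k\beta}\\
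 &\leq\Big(\frac{K}{1-\rho^{1-\beta}}+\frac{2K}{1-\rho^\beta}\Big)t^\beta.
\end{align*}
Finally, the gradient of $\max\{\|x\|-1,0\}^{1+\beta}$ is $(1+\beta)\|u\|^{\beta-1}u$, read as $0$ when $u=0$, where $u$ is $x$ minus its projection onto the unit ball. The map $x\mapsto u$ is nonexpansive, and $u\mapsto\|u\|^{\beta-1}u$ is $\beta$-H\"older continuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
In Step~3, we have $\|v\|\geq\|v\|_\infty\geq G_j(x^k)>\delta$. The minimality of $\|v\|$ gives $\langle U_j^T\nabla f_i(x^k),v\rangle\geq\|v\|^2$ for all $i$. By \eqref{eq:taylor},
\[
 f_i(x^k-tU_jv)\leq f_i(x^k)-t\|v\|^2+Lt^{1+\beta}\|v\|^{1+\beta}.
\]
The test of Step~3 therefore holds for $t\leq\bar t:=(\|v\|^{1-\beta}/(2L))^{1/\beta}$, and the accepted value is at least $\min\{1,\bar t/2\}$. Since $\delta<1$ and $(\beta+1)/\beta\geq2$, every objective decreases by at least
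\begin{equation}\label{eq:decrease}
 \min\Big\{\frac{\|v\|^2}{2},\ \frac{\|v\|^{(\beta+1)/\beta}}{4(2L)^{1/\beta}}\Big\}
 \geq\frac{\delta^{(\beta+1)/\beta}}{\max\{2,\,4(2L)^{1/\beta}\}}.
\end{equation}
In particular, the iterates stay in the compact set $\mathcal L$.

When Step~2 halves $\delta$, inequality \eqref{eq:eb} gives $\epsilon<G(x^k)\leq\kappa G_\J(x^k)\leq\kappa\delta$. Thus, $\delta>\epsilon/(2\kappa)$ throughout, and there are at most $1+\log_2\kappa$ halvings. Summing \eqref{eq:decrease} for $f_1$ gives the bound on the number of steps. The algorithm therefore stops, and it can stop only when $G(x^k)\leq\epsilon$.
\end{proof}

\end{document}
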